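# TUCKER APPROXIMATION FROM FIBERS WITH AN ENTRYWISE ERROR BOUND INDEPENDENT OF THE NUMBER OF DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a real $d$-dimensional array have a Tucker approximation with an $r\times\dots\times r$ core and Frobenius error $\varepsilon$. We ask what entrywise accuracy can be guaranteed when each Tucker factor must consist of $r$ fibers of the array. For $d=3$, Oseledets, Savostianov, and Tyrtyshnikov proved the bound $\mathcal O(r^3)\varepsilon$, and a later result of Cortinovis and Kressner gives $\sqrt{d(r+1)}\,\varepsilon$. We prove the bound $2\sqrt{r+1}\,\varepsilon$ for all $d$, and $\frac54\sqrt{r+1}\,\varepsilon$ for $d=3$. No coefficient below $\sqrt{r+1}$ is possible, and for fixed $d$ the best coefficient is asymptotic to $\sqrt r$. With $s\ge r$ fibers per mode, the best coefficient is $\sqrt{s+1}/(s-r+1)$ up to absolute constants. The main tool is a multidimensional counterpart of Parrott's completion theorem. These are existence results, and no sublinear algorithm is claimed.

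**Key words.** multidimensional arrays, Tucker decomposition, skeleton decompositions, Chebyshev norm, column subset selection, Parrott's theorem

**AMS subject classifications.** 15A69, 15A60, 65F55

## 1. Introduction.

A standard way to compress an $n_1\times\dots\times n_d$ array (tensor) $\mathcal A$ is to replace it by a *Tucker decomposition* [1]

$$x_{i_1\dots i_d}=\sum_{j_1=1}^{r_1}\cdots\sum_{j_d=1}^{r_d}g_{j_1\dots j_d}\,(C_1)_{i_1j_1}\cdots(C_d)_{i_dj_d}.\tag{1.1}$$

Cross methods take the columns of the factors $C_k$ directly from $\mathcal A$. They rest on the following problem: *knowing that some tensor* (1.1) *is within Frobenius distance $\varepsilon$ of $\mathcal A$, find one whose factors consist of fibers of $\mathcal A$ and whose error in every entry is at most $c\varepsilon$.*

The main theorem of Oseledets, Savostianov, and Tyrtyshnikov [2, Theorem 3.1] solves this problem for $d=3$ with

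$$c=r_1r_2r_3+2r_1r_2+2r_1+1.\tag{1.2}$$

Its proof applies the maximal-volume estimate of [3] three times. The authors point out that (1.2) is not symmetric in the ranks, and they expect a symmetric bound to require another method.

The best published coefficient known to us comes from Cortinovis and Kressner [4]. They select fibers by derandomized volume sampling [5], compute the core by orthogonal projection, and obtain

$$c=\sqrt{r_1+\dots+r_d+d},\tag{1.3}$$

even for the Frobenius norm of the error. Other analyses of Tucker approximation from fibers include [6, 7, 8, 9], and relative-error Frobenius bounds with additional fibers are given in [10]. Entrywise bounds for matrices with additional rows and columns are proved in [11, 12], and for tensor trains in [13].

In (1.3) every mode adds its own contribution. We show that for the entrywise error only the largest rank matters:

$$c=2\sqrt{\max_k r_k+1}\quad\text{for all }d,\qquad c=\tfrac54\sqrt{\max_k r_k+1}\quad\text{for }d=3.\tag{1.4}$$

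A finer form of (1.4) is smaller than (1.3) for all ranks and all $d\ge2$. For equal ranks, (1.4) is optimal up to the factors $2$ and $5/4$, and for a range of unequal ranks we find the best coefficient exactly. We also treat $s>r$ fibers per mode. For instance, $2r$ fibers give entrywise error $\mathcal O(\varepsilon/\sqrt r)$ in any number of dimensions. For matrices, this order with $\mathcal O(r)$ rows and columns already follows from [11].

The fibers are chosen by known techniques: volume sampling [5] and the barrier method [14, 15]. The gain comes from the core. Parrott's theorem [16, 17] says that, with a suitable core, the spectral error of a two-sided matrix approximation is the larger of the two one-sided errors. We prove that the *entrywise* error of a $d$-sided approximation can be kept within twice the largest one-sided spectral error, whatever $d$ is.

As in [2], the hypothesis is in the Frobenius norm and the conclusion is in the Chebyshev norm. The approximation is still determined by few entries (Corollary 3.3). However, its core comes from a convex problem rather than an interpolation formula, and our proofs use the whole array to locate the fibers and those entries.

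## 2. Notations and definitions.

All arrays are real, $d\ge2$, and all ranks are positive integers.

DEFINITION 2.1. *A mode-$k$ fiber of $\mathcal A$ is a vector obtained by fixing all indices but the $k$th. The unfolding $A^{(k)}$ has these fibers as its columns. The tensor $\mathcal A\times_kS$ is the one whose $k$th unfolding is $SA^{(k)}$.*

DEFINITION 2.2. *The inner product $\langle\cdot,\cdot\rangle$ of two arrays is the sum of the products of their entries, and $\|\cdot\|_F$ is the associated norm. The Chebyshev norm $\|\cdot\|_C$ is the largest modulus of an entry. By $\|\cdot\|_2$ we mean the Euclidean norm of a vector or the spectral norm of a matrix.*

DEFINITION 2.3. *Let $\mathbf s=(s_1,\dots,s_d)$. An $\mathbf s$-fiber approximation of $\mathcal A$ is a tensor $\mathcal G\times_1C_1\cdots\times_dC_d$, where $C_k$ consists of $s_k$ mode-$k$ fibers of $\mathcal A$ (repetitions are allowed) and the core $\mathcal G$ is arbitrary.*

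If $\mathcal U_k$ is the column space of $C_k$, then as $\mathcal G$ varies these tensors fill the space $\mathcal U_1\otimes\dots\otimes\mathcal U_d$. This space consists of the tensors whose mode-$k$ fibers lie in $\mathcal U_k$ for every $k$.

DEFINITION 2.4. *For $\rho,\delta\ge0$ let*

$$\varphi(\rho,\delta)=\max_{0\le b\le1}\left(\rho\sqrt{1-b}+\delta b\right)=\begin{cases}\rho,&\rho\ge2\delta,\\ \delta+\rho^2/(4\delta),&\rho<2\delta.\end{cases}$$

The function $\varphi$ is homogeneous of degree one and nondecreasing in both arguments. It satisfies

$$\varphi(\delta,\delta)=\tfrac54\delta,\qquad\varphi(2\delta,\delta)=2\delta,\qquad\varphi(\rho,\delta)^2\le\rho^2+\delta^2.\tag{2.1}$$

The last inequality follows from $b\le\sqrt b$ and the Cauchy–Schwarz inequality.

A *projector onto* a subspace $\mathcal U$ is any matrix that has range $\mathcal U$ and acts as the identity on $\mathcal U$. It need not be orthogonal. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. Four known facts will be used.

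- **(F1)** If $M\succeq0$ and $ZZ^\top\preceq M^2$, then $Z=MO$ with $\|O\|_2\le1$. One can take $O=M^+Z$.
- **(F2)** A random matrix $X$ with finitely many values satisfies $(\mathbb EX)(\mathbb EX)^\top\preceq\mathbb E\,XX^\top$.
- **(F3)** If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$ [18, Chapter V].
- **(F4)** (Parrott's theorem [16, 17].) For a matrix $F$ and orthogonal projectors $P,P'$,
$$\min_X\|F-PXP'\|_2=\max\{\|(I-P)F\|_2,\ \|F(I-P')\|_2\}.$$

## 3. Existence theory.

Our only assumption concerns the singular values of the unfoldings:

$$\sum_{i>r_k}\sigma_i\big(A^{(k)}\big)^2\le\varepsilon^2,\qquad k=1,\dots,d.\tag{3.1}$$

It holds whenever a tensor (1.1) lies within Frobenius distance $\varepsilon$ of $\mathcal A$, which is the hypothesis of [2]. Put

$$\gamma(r,r)=\sqrt{r+1},\qquad\gamma(r,s)=\frac1{\sqrt{s+1}-\sqrt r}\quad\text{for }s>r.$$

In both cases $\gamma(r,s)\le2\sqrt{s+1}/(s-r+1)$.

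THEOREM 3.1. *Let $\mathcal A$ satisfy* (3.1).

(a) *For any integers $s_k\ge r_k$, there is an $\mathbf s$-fiber approximation $\mathcal X$ with*

$$\|\mathcal A-\mathcal X\|_C\le2\max_k\gamma(r_k,s_k)\,\varepsilon.$$

(b) *Number the modes so that $r_1\ge\dots\ge r_d$, and put $c_2=\sqrt{r_1+1}$ and $c_k=\varphi(c_{k-1},\sqrt{r_k+1})$ for $k\ge3$. Then there is an $\mathbf r$-fiber approximation $\mathcal X$ with*

$$\|\mathcal A-\mathcal X\|_C\le c_d\,\varepsilon.$$

*Here $c_d\le2\sqrt{r_1+1}$ for all $d$, and $c_3\le\frac54\sqrt{r_1+1}$. If $d=2$ or $r_1\ge4r_3+3$, then $c_d=\sqrt{r_1+1}$.*

We deduce this from a statement about arbitrary subspaces, proved in section 4.

THEOREM 3.2. *Let $\mathcal A$ be any $n_1\times\dots\times n_d$ tensor. Let $\mathcal U_k\subseteq\mathbb R^{n_k}$ be subspaces, let $Q_k$ be the orthogonal projector onto $\mathcal U_k^\perp$, and suppose $\|Q_kA^{(k)}\|_2\le\delta_k$ for all $k$. Put $\rho_0=0$ and $\rho_k=\varphi(\rho_{k-1},\delta_k)$. Then some $\mathcal X\in\mathcal U_1\otimes\dots\otimes\mathcal U_d$ satisfies*

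$$\|\mathcal A-\mathcal X\|_C\le\rho_d\le2\max_k\delta_k.\tag{3.2}$$

*If also $\|Q_2A^{(2)}\|_F\le\delta_2$, the recursion may be started from $\rho_2=\max(\delta_1,\delta_2)$.*

*Proof of Theorem* 3.1. Select at most $s_k$ columns of $A^{(k)}$, using Lemma A.1 if $s_k=r_k$ and Lemma B.1 if $s_k>r_k$. Their span $\mathcal U_k$ satisfies

$$\|Q_kA^{(k)}\|_2\le\delta_k:=\gamma(r_k,s_k)\,\varepsilon.$$

Part (a) now follows from (3.2).

When $s_k=r_k$, Lemma A.1 gives the same bound in the Frobenius norm. The last assertion of Theorem 3.2 therefore applies, and by homogeneity it gives the error $c_d\varepsilon$. The two upper bounds on $c_d$ follow from (2.1) and monotonicity. Finally, if $r_1\ge4r_3+3$, then $c_2\ge2\sqrt{r_k+1}$ for all $k\ge3$, so the sequence $c_k$ is constant. ∎

The last inequality in (2.1) gives $c_d^2\le\sum_{k\ne2}(r_k+1)$. Hence $c_d$ is always strictly smaller than (1.3). For example, take $d=3$ and $r_1=r_2=r_3=15$. Then (1.2) equals $3856$, (1.3) is about $6.93$, and $c_3=5$. By Theorem 5.1 below, no coefficient smaller than $4$ is possible.

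COROLLARY 3.3. *In either part of Theorem* 3.1, *let $\tau$ be the stated error bound (with $s_k=r_k$ in part* (b)*). Then $\mathcal X$ can be chosen so that it is determined by $\tau$, the selected fibers, and the entries of $\mathcal A$ on a set $\Omega$ of at most $s_1\cdots s_d$ positions. Namely, $\mathcal X$ is the tensor of least Frobenius norm in $\mathcal V=\mathcal U_1\otimes\dots\otimes\mathcal U_d$ such that $|a_i-x_i|\le\tau$ for $i\in\Omega$.*

*Proof.* The constraints $\pm(x_i-a_i)\le\tau$, taken over all positions $i$, define a nonempty polyhedron in $\mathcal V$. Let $\mathcal X$ be its point of least Frobenius norm. Optimality means that $-\mathcal X$ is a nonnegative combination of the outer normals, within $\mathcal V$, of the active constraints. By Carathéodory's theorem for cones, $\dim\mathcal V\le s_1\cdots s_d$ of these normals suffice. Let $\Omega$ consist of their positions. The same combination shows that $\mathcal X$ remains optimal when the constraints outside $\Omega$ are dropped. The minimizer is unique by strict convexity. ∎

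## 4. Construction of the core.

### 4.1. Why orthogonal projection is not enough.

Take orthonormal vectors $u,v\in\mathbb R^2$, let every $\mathcal U_k$ be spanned by $u$, and put

$$\mathcal A=v\otimes u\otimes\dots\otimes u+u\otimes v\otimes\dots\otimes u+\dots+u\otimes u\otimes\dots\otimes v.$$

Then $\|Q_kA^{(k)}\|_2=1$ for all $k$, and the orthogonal projection of $\mathcal A$ onto $\mathcal U_1\otimes\dots\otimes\mathcal U_d$ is zero. If $u_1=\sqrt{1-1/d}$ and $v_1=1/\sqrt d$, then $a_{1\dots1}\ge\sqrt{d/e}$. So the usual core cannot give (3.2).

The same example shows that the factor $2$ in (3.2) cannot be replaced by the factor $1$ of Parrott's theorem. For $d=3$, $u=(1,1)^\top/\sqrt2$, and $v=(1,-1)^\top/\sqrt2$, the admissible tensors are constant, while $\mathcal A$ has entries $\pm3/\sqrt8$.

### 4.2. Treating one mode.

We use oblique projectors, each adapted to the error left by the preceding modes. For a matrix $N=[N_1,\dots,N_q]$ with $n$ rows and a fixed partition of its columns into blocks, define

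$$\|N\|_{\mathrm{row}}=\max_{a,f}\|e_a^\top N_f\|_2 .$$

LEMMA 4.1. *Let $\mathcal U\subseteq\mathbb R^n$ be a subspace, and let $Q$ be the orthogonal projector onto $\mathcal U^\perp$. Let $R=[R_1,\dots,R_q]$ and $F$ be matrices of the same size, with $\|R_f\|_2\le\rho$ for all $f$ and $\|QF\|_2\le\delta$. Then some projector $S$ onto $\mathcal U$ satisfies*

$$\|SR+(I-S)F\|_{\mathrm{row}}\le\varphi(\rho,\delta).$$

*Proof.* The projectors onto $\mathcal U$ form an affine space, and hence so do the matrices $SR+(I-S)F$. Let $\nu$ be the least value of $\|\cdot\|_{\mathrm{row}}$ on the latter space. By the Hahn–Banach theorem there is a matrix $Z=[Z_1,\dots,Z_q]$, with row pieces $z_{af}=e_a^\top Z_f$, such that $\sum_{a,f}\|z_{af}\|_2\le1$ and

$$\nu=\langle Z,SR\rangle+\langle Z,(I-S)F\rangle\quad\text{for every projector }S\text{ onto }\mathcal U.\tag{4.1}$$

It suffices to bound the right-hand side for a single $S$, which may depend on $Z$.

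*Step 1: a weight matrix.* Put $m_a=\sum_f\|z_{af}\|_2$, and define a random matrix $\hat Z=[\hat Z_1,\dots,\hat Z_q]$ as follows. Each row $a$ with $m_a>0$ independently chooses one block $f$, with probability $\|z_{af}\|_2/m_a$. In that block the row equals $m_az_{af}/\|z_{af}\|_2$, and elsewhere it is zero. Rows with $m_a=0$ are zero. Thus $\mathbb E\hat Z=Z$, and row $a$ of $\hat Z$ always has norm $m_a$. Set

$$M=\big(\mathbb E\,\hat Z\hat Z^\top\big)^{1/2}.$$

We have $M_{aa}^2\le(M^2)_{aa}=m_a^2$, and $ZZ^\top\preceq M^2$ by (F2). Using (F1), we obtain

$$\operatorname{tr}M\le1,\qquad Z=MO,\qquad\|O\|_2\le1.\tag{4.2}$$

Let $\hat M_f=(\hat Z_f\hat Z_f^\top)^{1/2}$. Different blocks of $\hat Z$ occupy disjoint sets of rows, so $\hat M_f\hat M_g=0$ for $f\ne g$. Hence $(\sum_f\hat M_f)^2=\hat Z\hat Z^\top$. By (F2), $(\mathbb E\sum_f\hat M_f)^2\preceq M^2$, and (F3) gives

$$\mathbb E\sum_f\hat M_f\preceq M.\tag{4.3}$$

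*Step 2: the projector.* Let the columns of $U$ form an orthonormal basis of $\mathcal U$, and take the least-squares projector for the weight $M$:

$$S=UU^\top+U(U^\top MU)^+U^\top MQ$$

(with $S=0$ if $\mathcal U=\{0\}$). The range of $U^\top M$ lies in that of $U^\top M^{1/2}$, which equals that of $U^\top MU$. Therefore $U^\top M(I-S)=0$, and so $S^\top M(I-S)=0$. For the positive semidefinite matrix $D=(I-S)^\top M(I-S)$, this yields

$$M(I-S)=D,\qquad M=S^\top MS+D.$$

Put $b=\operatorname{tr}D$. By (4.2),

$$0\le b\le1,\qquad\operatorname{tr}(S^\top MS)\le1-b.\tag{4.4}$$

*Step 3: the two terms of* (4.1). Since $I-S=(I-S)Q$ and $D\succeq0$,

$$\langle Z,(I-S)F\rangle=\operatorname{tr}\big(O^\top M(I-S)QF\big)=\operatorname{tr}\big(D\,QFO^\top\big)\le b\,\|QFO^\top\|_2\le\delta b.$$

For the other term, use (F1) to write $\hat Z_f=\hat M_fO_f$ with $\|O_f\|_2\le1$. Then

$$\langle\hat Z_f,SR_f\rangle=\langle\hat M_f^{1/2}O_f,\ \hat M_f^{1/2}SR_f\rangle\le\rho\,(\operatorname{tr}\hat M_f)^{1/2}\big(\operatorname{tr}S^\top\hat M_fS\big)^{1/2}.$$

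Sum over $f$, take the expectation, and apply the Cauchy–Schwarz inequality. With (4.2)–(4.4) this gives

$$\langle Z,SR\rangle\le\rho\,(\operatorname{tr}M)^{1/2}\big(\operatorname{tr}S^\top MS\big)^{1/2}\le\rho\sqrt{1-b}.$$

Hence $\nu\le\rho\sqrt{1-b}+\delta b\le\varphi(\rho,\delta)$. ∎

One number $b$ controls both the new error and the damping of the old one. Once $\rho\ge2\delta$, the damping compensates fully for the new error, so the errors stop accumulating.

### 4.3. How to pass through all the modes.

*Proof of Theorem* 3.2. We construct tensors $\mathcal X_0,\dots,\mathcal X_d$ with two properties:

1. For each $j\le k$, the mode-$j$ fibers of $\mathcal X_k$ lie in $\mathcal U_j$.
2. Every subarray of $\mathcal A-\mathcal X_k$ obtained by fixing $i_1,\dots,i_k$ has Frobenius norm at most $\rho_k$.

Start with $\mathcal X_0=\mathcal A$. Given $\mathcal X_{k-1}$, let $F=A^{(k)}$, and let $R$ be the $k$th unfolding of $\mathcal A-\mathcal X_{k-1}$. Group the columns into blocks according to $f=(i_1,\dots,i_{k-1})$. Property 2 gives $\|R_f\|_2\le\|R_f\|_F\le\rho_{k-1}$.

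Take the projector $S$ onto $\mathcal U_k$ supplied by Lemma 4.1, and put $\mathcal X_k=\mathcal X_{k-1}\times_kS$. Its mode-$k$ fibers lie in $\mathcal U_k$. For $j<k$, its mode-$j$ fibers are linear combinations of those of $\mathcal X_{k-1}$. So property 1 holds. The $k$th unfolding of $\mathcal A-\mathcal X_k$ is

$$F-S(F-R)=SR+(I-S)F.$$

Row $i_k$ of block $f$ in this matrix is the subarray with $i_1,\dots,i_k$ fixed, so the lemma gives property 2.

For $k=d$ the subarrays are single entries, and $\mathcal X=\mathcal X_d$ has error at most $\rho_d$. The bound $\rho_d\le2\max_k\delta_k$ follows by induction from (2.1).

For the last assertion, apply (F4) with $F=A^{(1)}$, $P=I-Q_1$, and the orthogonal projector $P'$ that acts as $I-Q_2$ on the index $i_2$ and as the identity on $i_3,\dots,i_d$. The matrix $F(I-P')$ is an unfolding of $\mathcal A\times_2Q_2$, so its spectral norm is at most $\|Q_2A^{(2)}\|_F\le\delta_2$. The optimal $PXP'$ is thus the first unfolding of a tensor $\mathcal X_2$ that has property 1 and satisfies

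$$\|(\mathcal A-\mathcal X_2)^{(1)}\|_2\le\max(\delta_1,\delta_2).$$

A subarray with $i_1,i_2$ fixed is part of one row of this matrix. Hence property 2 holds with $\rho_2=\max(\delta_1,\delta_2)$, and the induction continues from $k=2$. ∎

Theorem 3.2 is not restricted to fibers. If $\mathcal U_k$ is spanned by the $r_k$ leading left singular vectors of $A^{(k)}$, it provides a core with entrywise error at most $2\max_k\sigma_{r_k+1}(A^{(k)})$.

## 5. Sharpness of the estimates.

Let $c^*(\mathbf r,\mathbf s)$ be the least $c$ with the following property: every tensor, of any sizes, that lies within Frobenius distance $\varepsilon$ of a tensor (1.1) has an $\mathbf s$-fiber approximation with Chebyshev error at most $c\varepsilon$.

### 5.1. A lower bound.

The example below uses nearly dependent columns, as does the Frobenius lower bound in [5]. Here the residual is concentrated in one entry.

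THEOREM 5.1. *Let $s_k\ge r_k$ for all $k$, and suppose that $r_1\le r_2$ or $s_1<r_2\cdots r_d$. Then*

$$c^*(\mathbf r,\mathbf s)\ge\frac{2\sqrt2}{3}\cdot\frac{\sqrt{s_1+1}}{s_1-r_1+1}.$$

*If moreover $s_1=r_1$, then $c^*(\mathbf r,\mathbf s)\ge\sqrt{r_1+1}$.*

*Proof.* Write $r=r_1$, $s=s_1$, and $p=s-r+1$. Split $\{1,\dots,s+1\}$ into $p$ nonempty groups whose sizes $g_1,\dots,g_p$ differ by at most one. Let $\chi_l$ be the indicator vector of group $l$, and put $c=(\sum_l1/g_l)^{-1/2}$.

The vectors orthogonal to all $\chi_l$ form a space of dimension $r$. Let the rows of $V$ be an orthonormal basis of it, so that $V^\top V=I-\sum_l\chi_l\chi_l^\top/g_l$. Let $Y$ have the rows $c\chi_l^\top/g_l$, so that $\|Y\|_F=1$. For $t>0$ put

$$B=\begin{bmatrix}tV\\ Y\end{bmatrix}.$$

For $j$ in group $l$, the vector $z=\begin{bmatrix}Ve_j/t\\ e_l/c\end{bmatrix}$ satisfies $z^\top B=e_j^\top$ and $\|z\|_1\le\sqrt r/t+1/c$. If $x$ is a combination of the columns of $B$ other than the $j$th, then $z^\top(Be_j-x)=1$. Therefore

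$$\|Be_j-x\|_C\ge\big(\sqrt r/t+1/c\big)^{-1}.\tag{5.1}$$

Now make the columns of $B$ the only nonzero mode-1 fibers of a tensor $\mathcal A$. If $r_1\le r_2$, place $B$ in the slice $i_3=\dots=i_d=1$. If $s<r_2\cdots r_d$, place its columns at distinct positions with $i_k\le r_k$ for all $k\ge2$. In either case, replacing $Y$ by zero gives a tensor whose $k$th unfolding has rank at most $r_k$ for each $k$. That tensor has the form (1.1), so we may take $\varepsilon=1$.

Any $s$ mode-1 fibers omit some column of $B$. Hence the right-hand side of (5.1) bounds the error of every $\mathbf s$-fiber approximation from below. Letting $t\to\infty$ gives $c^*\ge c$.

For $p=1$ we have $c=\sqrt{r+1}$. In general $\max g_l\le2\min g_l$, and the Kantorovich inequality gives $(s+1)\sum_l1/g_l\le\frac98p^2$. ∎

Theorems 3.1 and 5.1 together give the following.

COROLLARY 5.2. *If $r_k=r$ and $s_k=s\ge r$ for all $k$, then for every $d\ge2$*

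$$\frac{2\sqrt2}3\cdot\frac{\sqrt{s+1}}{s-r+1}\le c^*(\mathbf r,\mathbf s)\le4\,\frac{\sqrt{s+1}}{s-r+1},\qquad\sqrt{r+1}\le c^*(\mathbf r,\mathbf r)\le2\sqrt{r+1}.$$

*For unequal ranks $r_1\ge\dots\ge r_d$ with $d\ge3$, the equality $c^*(\mathbf r,\mathbf r)=\sqrt{r_1+1}$ holds provided that $r_1\ge4r_3+3$ and either $r_1=r_2$ or $r_1<r_2\cdots r_d$.*

### 5.2. The leading constant for fixed $d$.

When the rank is large compared with $d$, the fibers can be chosen so that the large errors from different modes fall in different entries. This removes the remaining constant factor asymptotically.

THEOREM 5.3. *Let $\mathcal A$ satisfy* (3.1). *Suppose $N=\max_kr_k+1\ge4d$, and put $\theta=(4d/N)^{1/3}$. Then there is an $\mathbf r$-fiber approximation $\mathcal X$ with*

$$\|\mathcal A-\mathcal X\|_C\le\sqrt{N\big(1+(3d+1)\theta\big)}\;\varepsilon.$$

*In particular, for fixed $d$ and equal ranks $r\to\infty$,*

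$$c^*(\mathbf r,\mathbf r)=\sqrt r\,\big(1+\mathcal O(r^{-1/3})\big).$$

*Proof.* The case $\varepsilon=0$ is covered by Theorem 3.1, so scale to $\varepsilon=1$. We select the fibers mode by mode. Let $P_k$ be the orthogonal projector onto the span of those selected in mode $k$, and put

$$\mathcal R_0=0,\qquad\mathcal R_k=\mathcal A-\mathcal A\times_1P_1\cdots\times_kP_k.$$

We maintain the bounds

$$\|\mathcal R_k\|_F^2\le2kN,\qquad\|\mathcal R_k\|_C^2\le N\big(1+(3k+1)\theta\big).\tag{5.2}$$

Suppose $P_1,\dots,P_{k-1}$ have been fixed, and draw the mode-$k$ fibers as in Lemma A.1. The increment

$$\mathcal F=\mathcal R_k-\mathcal R_{k-1}=\mathcal A\times_1P_1\cdots\times_{k-1}P_{k-1}\times_k(I-P_k)$$

is orthogonal to $\mathcal R_{k-1}$, and $\mathbb E\|\mathcal F\|_F^2\le N$.

Each entry of $\mathcal F$ has the form $f_i=e_{i_k}^\top(I-P_k)A^{(k)}w$. Here $w$ is the Kronecker product of the vectors $P_je_{i_j}$ for $j<k$ and $e_{i_j}$ for $j>k$. This vector is fixed and has norm at most one, so Lemma A.1 gives $\mathbb Ef_i^2\le1$. Writing $x_i$ for the entries of $\mathcal R_{k-1}$, we get $\mathbb E\sum_ix_i^2f_i^2<2dN$.

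Since $\theta\le1$, Markov's inequality yields

$$\mathbb P\big(\|\mathcal F\|_F^2>(1+\theta)N\big)\le\frac1{1+\theta}\le1-\frac\theta2,\qquad\mathbb P\Big(\sum_ix_i^2f_i^2>\theta^2N^2\Big)<\frac{2d}{\theta^2N}=\frac\theta2.$$

Choose fibers for which neither event occurs. The first bound in (5.2) follows by orthogonality. The second follows from

$$(x_i+f_i)^2\le\max(x_i^2,f_i^2)+3|x_if_i|\le\max\big(\|\mathcal R_{k-1}\|_C^2,\ (1+\theta)N\big)+3\theta N.$$

Take $\mathcal X=\mathcal A-\mathcal R_d$. The asymptotic formula follows on comparison with Theorem 5.1. ∎

For equal ranks and $d\ge3$, we do not know whether $c^*(\mathbf r,\mathbf r)$ is exactly $\sqrt{r+1}$. We also do not know the best absolute constant in (3.2).

## Appendix A. How to choose $r$ columns.

In both appendices, $B$ is an $n\times m$ matrix whose singular values satisfy $\sum_{i>r}\sigma_i^2\le\varepsilon^2$. For a set $J$ of column indices, $B_J$ is the corresponding submatrix, and $Q_J$ is the orthogonal projector onto the orthogonal complement of its range.

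The first inequality below is the theorem of Deshpande, Rademacher, Vempala, and Wang [5]. The second is a companion property of their distribution, for which we claim no novelty.

LEMMA A.1. *There is a random set $J$ with $|J|\le r$ such that*

$$\mathbb E\|Q_JB\|_F^2\le(r+1)\varepsilon^2,\qquad\mathbb E\|Q_JBw\|_2^2\le\varepsilon^2\|w\|_2^2\quad\text{for all }w\in\mathbb R^m.$$

*In particular, some such $J$ satisfies $\|Q_JB\|_2\le\|Q_JB\|_F\le\sqrt{r+1}\,\varepsilon$.*

*Proof.* If $\operatorname{rank}B\le r$, take columns that span the range of $B$. Otherwise write $v(X)=\det(X^\top X)$ and $p_t(B)=\sum_{|J|=t}v(B_J)$. Then $p_t(B)$ is the $t$th elementary symmetric function of the numbers $\sigma_i^2$. Every monomial of $p_{r+1}(B)$ contains an index greater than $r$, so $p_{r+1}(B)\le\varepsilon^2p_r(B)$.

Draw an $r$-element set $J$ with probability $v(B_J)/p_r(B)$. For any vector $x$ we have $v(B_J)\|Q_Jx\|_2^2=v([B_J,x])$. Hence

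$$p_r(B)\,\mathbb E\|Q_Jx\|_2^2=\sum_{|J|=r}v([B_J,x])=p_{r+1}([B,x])-p_{r+1}(B).\tag{A.1}$$

If $x$ is the $j$th column of $B$, the middle expression is the sum of $v(B_K)$ over the $(r+1)$-element sets $K$ containing $j$. It is therefore at most $p_{r+1}(B)$, and its sum over $j$ is $(r+1)p_{r+1}(B)$. This proves the first inequality.

For the second, let $\|w\|_2=1$ and $x=Bw$. The right-hand side of (A.1) depends only on $x$ and $BB^\top$. We may thus replace $B$ by $BO$, where $O$ is orthogonal with first column $w$. Now $x$ is a column of $BO$, so (A.1) is at most $p_{r+1}(BO)=p_{r+1}(B)$. ∎

## Appendix B. How to choose more than $r$ columns.

Column selection in the spectral norm is linked to restricted invertibility, as explained by Cai, Xu, and Xu [15]. The bound we need follows from this link and the barrier argument of Spielman and Srivastava [14].

LEMMA B.1. *For every integer $s\ge r$ there is a set $J$ with $|J|\le s$ and*

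$$\|Q_JB\|_2\le\frac{\varepsilon}{\sqrt{s+1}-\sqrt r}.$$

*Proof.* We may assume $m>s$. First suppose that $B$ has full column rank. Then $\varepsilon>0$, and we scale to $\varepsilon=1$. Let $L=(B^\top B)^{-1}$, and let $L_{-J}$ be obtained from $L$ by deleting the rows and columns in $J$. The Gram matrix of the columns of $Q_JB$ outside $J$ is a Schur complement in $B^\top B$, and its inverse is $L_{-J}$. Thus

$$\|Q_JB\|_2^{-2}=\lambda_{\min}(L_{-J}).$$

Put $g=\sqrt{s+1}-\sqrt r$, $\psi=\sqrt{s+1}/g$, and $y_0=-g\sqrt r$. For a principal submatrix $K$ of $L$, call the pair $(K,y)$ *admissible* if $K-yI$ is positive definite and $\operatorname{tr}(K-yI)^{-1}\le\psi$. The pair $(L,y_0)$ is admissible, because

$$\sum_i\frac1{\sigma_i^{-2}+g\sqrt r}\le\frac r{g\sqrt r}+1=\psi.$$

Let $(K,y)$ be admissible with $K$ of order at least two, and put $y'=y+1/\psi$. All eigenvalues of $(K-yI)^{-1}$ are strictly less than $\psi$. So $W=(K-y'I)^{-1}$ exists and is positive definite, with eigenvalues $w_i$, say. The eigenvalues of $(K-yI)^{-1}$ are $w_i/(1+w_i/\psi)$, and the Cauchy–Schwarz inequality gives

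$$(\operatorname{tr}W)^2\le\sum_i\frac{w_i}{1+w_i/\psi}\ \sum_iw_i(1+w_i/\psi)\le\psi\operatorname{tr}W+\operatorname{tr}(W^2).$$

Choose $j$ with $(W^2)_{jj}/W_{jj}\ge\operatorname{tr}(W^2)/\operatorname{tr}W$, and let $K'$ be $K$ without row and column $j$. Then $K'-y'I$ is positive definite, and the block inversion formula gives

$$\operatorname{tr}(K'-y'I)^{-1}=\operatorname{tr}W-\frac{(W^2)_{jj}}{W_{jj}}\le\psi.$$

So $(K',y')$ is admissible.

After $s$ deletions we reach an admissible pair $(L_{-J},\,y_0+s/\psi)$. Its trace bound implies

$$\lambda_{\min}(L_{-J})\ge y_0+\frac{s+1}\psi=g^2,$$

which is the required estimate.

For general $B$, apply this result to $\begin{bmatrix}B\\ \eta I\end{bmatrix}$, with $\varepsilon^2$ replaced by $\varepsilon^2+m\eta^2$. The quantity $\|Q_JB\|_2=\min_X\|B-B_JX\|_2$ cannot decrease when rows are appended. Since there are finitely many sets $J$, letting $\eta\to0$ completes the proof. ∎
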